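\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{example}[prop]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\widetilde Z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{Adaptive Mean-Variance Robo-Advising:\\ A Direct Proof of Optimality under Finite Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robo-advisor must invest for a client whose risk aversion changes at random. Capponi, \'Olafsson and Zariphopoulou obtained the resulting mean-variance strategy, a sum of a myopic term and a hedging term, from an extended Hamilton--Jacobi--Bellman system. We give a short proof of their result that uses no dynamic programming equation. Once later allocations are fixed, the current decision is a one-period Markowitz problem with background risk, whose solution is their formula. The proof covers general interaction schedules and risk aversion processes, provided that the second moments in the formula and in the objective are finite. Under this proviso, which is tacit in the original, it also gives admissibility and uniqueness. We show that the proviso cannot be removed, and that it holds if risk aversion is bounded away from zero or follows the authors' parametric model.
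\end{abstract}

\section{Introduction}

A robo-advisor sees markets every day but hears from its client only occasionally. Its estimate of the client's risk aversion therefore moves with returns, with the business cycle, and with each new communication. \citet{COZ}, henceforth COZ, model this by a sequence of mean-variance objectives with a random risk-return coefficient. Their central result, Proposition~4.1, states that the subgame perfect strategy is linear in wealth, and splits the proportion held in the risky asset into a Markowitz-type term and an intertemporal hedging term.\footnote{All numbered references to COZ are to the arXiv version.}

We show that this result follows from a one-period calculation. Suppose that the proportions invested after the current date have been chosen and do not depend on wealth. A dollar held tomorrow then grows to a random amount $G$ that today's decision cannot affect. If $R$ is the gross interest rate, $\Z$ the excess market return, and $v$ the proportion invested today, the gross return up to the horizon is
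\begin{equation}\label{idea}
RG+v\,\Z G .
\end{equation}
The robo-advisor thus holds a fixed background risk $RG$ and chooses how many units of the payoff $\Z G$ to add to it. Its objective is a parabola in $v$, and the vertex is the formula of COZ. The vertex does not depend on wealth, so the argument can be repeated one date earlier.

Two further points make this a complete proof: the parabola must be nondegenerate, and the strategy must be square-integrable. Each takes a few lines, by reading the wealth equation backward from the horizon.

Like the original, our proof needs the variances in the formula and in the objective to be finite. COZ do not list this as an assumption, and we give a two-period Gaussian example in their framework where it fails and no admissible optimal strategy exists. We also give a sufficient condition, stated in terms of the conditional second moments of risk tolerance, which covers the parametric model studied by COZ. These two supplements are not used in the main proof.

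Section~\ref{sec:lit} compares our argument with earlier ones, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:opt} states the main result, Section~\ref{sec:mom} examines the moment condition, and Section~\ref{sec:concl} concludes. The entire proof of the main result is in Appendix~\ref{app:main}. Appendix~\ref{app:mom} proves the sufficient condition.

\section{Literature Review}\label{sec:lit}

The only earlier proof of the result that we know is the one in Appendix~B of COZ, which follows the general theory of \citet{BM}. It first establishes recursions for two moments of the portfolio return (Lemma~B.1). It then derives an extended Hamilton--Jacobi--Bellman (HJB) system, which couples the value function to two auxiliary families of functions and must hold if an optimal strategy exists (Proposition~B.2). A linear candidate is inserted into this system, a quadratic is maximized, and the answer is converted back into variances and covariances.

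We use two things that appear along that route: the expression of the portfolio return as a product, and the final quadratic. The second follows at once from the first, so the moment recursions, the HJB system, the auxiliary functions and the conversion can all be omitted. We also settle two points left implicit there. COZ attribute the positivity of the denominator to Jensen's inequality without excluding the case of equality, and they do not check that the candidate is admissible.

The closest precedent for our method is \citet[Lemma~3.2]{Cz}. For constant risk aversion and a criterion on terminal wealth, he obtains the discrete-time strategy by perturbing it at one date and examining the resulting quadratic, with no Markov assumption. He credits the formula to \citet{BC} and to an unpublished thesis of K\"allblad. In that problem, future gains are added to the current gain. Here they multiply it, and our optimality step is the multiplicative counterpart of his argument. Strategies that are linear or piecewise linear in wealth, under wealth-dependent risk aversion, were obtained by \citet{BMZ} in continuous time and by \citet{Wu} and \citet{CLLS} in discrete time.

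Our sufficient condition for finite moments uses two classical tools, for which we include the short proofs. One is the bound of \citet{HJ} on mean payoffs in terms of a discount factor. The other is the density of the signed minimal martingale measure; see \citet{Sch} for signed martingale measures and square-integrability of trading gains in discrete time.

\section{Modeling Framework}\label{sec:model}

We recall the model of COZ, keeping their notation where possible.

\subsection{Market and Wealth Dynamics}

The economic regime $(Y_n)_{n\ge0}$ is a Markov chain on a finite set, with transition matrix $P$. In regime $y$, the interest rate is $r(y)>-1$, and the next market return has a density $f_{Z|y}$ with mean $\mu(y)$ and variance $\sigma^2(y)\in(0,\infty)$. Let $Z_{n+1}$ be the market return from $n$ to $n+1$, and write
\[
R_{n+1}:=1+r(Y_n),\quad \Z_{n+1}:=Z_{n+1}-r(Y_n),\quad
\tilde\mu_{n+1}:=\mu(Y_n)-r(Y_n),\quad \sigma_{n+1}:=\sigma(Y_n).
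\]
A self-financing portfolio with the amount $\pi_n$ in the risky asset has wealth
\begin{equation}\label{wealth}
X_{n+1}=R_{n+1}X_n+\Z_{n+1}\pi_n .
\end{equation}
The client's initial wealth is a constant $x_0>0$.

\subsection{Interaction and Risk Aversion}

At time $n$, the robo-advisor knows the history $D_n$ of regimes, market returns, interaction times and communicated risk aversion values. It takes values in a Borel space $\mathcal D_n$, and $D_0$ is nonrandom. Interaction times and communicated values may depend in any nonanticipating way on the market and on personal shocks that are independent of the market. The risk aversion used at time $n$ is $\gamma_n=\gamma_n(D_n)$, for an arbitrary measurable function $\gamma_n:\mathcal D_n\to(0,\infty)$.

The mechanism of interaction plays no role below. What matters is that, given $D_n=d$ with current regime $y$, the return $Z_{n+1}$ has density $f_{Z|y}$. In addition, $Y_{n+1}$ has conditional law $P_{y,\cdot}$ and is conditionally independent of $Z_{n+1}$; we use this feature of the model only in Section~\ref{sec:mom} and Appendix~\ref{app:mom}.

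We fix transition kernels from $D_n$ to $D_{n+1}$ that have these properties at every $d$. Composing them gives the law $\P_{n,d}$ of the future given $D_n=d$. The symbols $\E_{n,d}$, $\Var_{n,d}$, $\Cov_{n,d}$ and $\sd_{n,d}$ (standard deviation) refer to this law.

\subsection{Investment Criterion}

Fix a horizon $T\ge1$. A \emph{control law} $\pi$ consists of measurable functions $\pi_n(x,d)$, $0\le n<T$, which give the amount invested at wealth $x$ and history $d$. It is \emph{admissible} if $\E\sum_{n<T}\pi_n(X_n,D_n)^2<\infty$ when $X_0=x_0$. For $x\neq0$, let $X^\pi$ solve \eqref{wealth} from $X_n=x$, and set
\[
J_n(x,d;\pi):=\E_{n,d}\Big[\frac{X_T^\pi}{x}-1\Big]-\frac{\gamma_n(d)}{2}\Var_{n,d}\Big[\frac{X_T^\pi}{x}\Big].
\]
A control law $\pi^*$ is \emph{optimal}, in the subgame perfect sense, if
\begin{equation}\label{equil}
J_n(x,d;\pi^*)=\sup_{\pi\in A^*_{n+1}}J_n(x,d;\pi)
\qquad\text{for all }0\le n<T,\ x\ne0,\ d\in\mathcal D_n,
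\end{equation}
where $A^*_{n+1}$ contains all control laws that agree with $\pi^*$ at times $n+1,\dots,T-1$.

\section{Optimal Investment Strategy}\label{sec:opt}

Starting from $G_T:=1$, define for $n=T-1,\dots,0$
\begin{align}
\tilde\pi_n^*(d)&:=\frac1{\gamma_n(d)}\,
\frac{\E_{n,d}[\Z_{n+1}G_{n+1}]}{\Var_{n,d}[\Z_{n+1}G_{n+1}]}
-R_{n+1}\frac{\Cov_{n,d}[\Z_{n+1}G_{n+1},G_{n+1}]}{\Var_{n,d}[\Z_{n+1}G_{n+1}]},\label{formula}\\
G_n&:=\big(R_{n+1}+\Z_{n+1}\tilde\pi^*_n(D_n)\big)\,G_{n+1}.\label{growth}
\end{align}
Wealth does not enter these definitions. We say that \emph{the moments are finite} if, at each step of the recursion,
\begin{equation}\label{finite}
\E_{n,d}\big[(1+\Z_{n+1}^2)\,G_{n+1}^2\big]<\infty\qquad\text{for all }d\in\mathcal D_n .
\end{equation}
The following is Proposition~4.1 of COZ, with uniqueness added.

\begin{prop}\label{main}
Consider any interaction schedule and any risk aversion process for which the moments are finite. Then the denominators in \eqref{formula} are positive, and
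\[
\pi_n^*(x,d):=\tilde\pi_n^*(d)\,x,\qquad 0\le n<T,
\]
is an admissible optimal control law. Under it, $G_{n+1}=X_T/X_{n+1}$ almost surely. Every optimal control law coincides with $\pi^*$ at all $x\neq0$.
\end{prop}

Thus $G_{n+1}$ is the gross return that COZ denote by $\tilde r^{\pi^*}_{n+1,T}$, and \eqref{formula} is their allocation formula. Both of its terms can be read from \eqref{idea}. The first is the Markowitz demand for the payoff $\Z_{n+1}G_{n+1}$. The second is minus the slope in the regression of the background risk $R_{n+1}G_{n+1}$ on that payoff, so it is the minimum-variance hedge.

\begin{rem}\label{rem:strength}
Condition \eqref{finite} excludes no case in which the formula and the optimal value consist of finite quantities. A finite denominator in \eqref{formula} means that $\Z_{n+1}G_{n+1}$ is square-integrable, and a finite value $J_n(x,d;\pi^*)$ means that $G_n$ is. By \eqref{growth}, $G_{n+1}$ is then square-integrable too, which gives \eqref{finite}. In the notation of COZ, the left side of \eqref{finite} is $\mu_n^b(d)+\mu_n^{bz^2}(d)$, and their proof treats both terms as finite.\hfill\qed
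\end{rem}

\section{Finiteness of Moments}\label{sec:mom}

The framework allows risk aversion to come arbitrarily close to zero. Some restriction is therefore needed for any proof of the result.

\begin{example}\label{ex}
Take $T=2$, one regime, $r=0$, independent returns $Z_1,Z_2\sim\mathcal N(1,1)$, and $\gamma_0=1$, $\gamma_1=e^{-Z_1^2/4}$. The last period is an ordinary Markowitz problem, so any optimal law invests $\pi_1=X_1/\gamma_1$. Whatever proportion $v$ is invested at time $0$,
\[
\E[\pi_1^2]=x_0^2\,\E\big[(1+vZ_1)^2e^{Z_1^2/2}\big]
=\frac{x_0^2}{\sqrt{2\pi}}\int_{\mathbb R}(1+vz)^2e^{z-1/2}\,dz=\infty .
\]
Hence no optimal control law is admissible.\hfill\qed
\end{example}

The next result gives a condition that can be checked without computing the strategy.

\begin{prop}\label{suff}
The moments are finite if
\begin{equation}\label{cond}
\E_{n,d}\big[(1+\Z_{n+1}^2)\,\gamma_k^{-2}\big]<\infty
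\qquad\text{for all }0\le n<k<T,\ d\in\mathcal D_n .
\end{equation}
In particular, they are finite if risk aversion is bounded below by a positive constant.
\end{prop}

The exponent cannot be lowered: Example~\ref{ex} satisfies \eqref{cond} with $\gamma_k^{-p}$ in place of $\gamma_k^{-2}$, for every $0<p<2$.

\begin{rem}
Condition \eqref{cond} holds in the parametric model of COZ, Section~5.1. There, returns are conditionally Gaussian and interaction times are deterministic. With $\tau_k$ the last interaction time up to $k$, the variable $\log\gamma_k$ is the sum of a bounded term, a linear combination of returns up to $\tau_k$, and the personal shocks $\epsilon_1+\dots+\epsilon_{\tau_k}$. The shocks are i.i.d., and each is a mixture of a Gaussian variable and zero. The history $D_n$ reveals their sum up to $\tau_n$ and is independent of the later ones. Given $D_n=d$, we therefore have
\[
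\gamma_k^{-2}\le C(d)\exp\Big(c\sum_{j=n+1}^k|Z_j|+2\sum_{j=\tau_n+1}^k|\epsilon_j|\Big)
\]
for finite constants $c$ and $C(d)$. The right side and $\Z_{n+1}$ have moments of all orders, so \eqref{cond} follows from the Cauchy--Schwarz inequality.\hfill\qed
\end{rem}

\section{Concluding Remarks}\label{sec:concl}

When second moments are finite, each decision in the adaptive mean-variance problem is a one-period Markowitz decision. The client's future risk aversion, the interaction schedule and future regimes all enter through one random variable, the growth factor $G_{n+1}$. The reduction works because trading does not influence the observed history and risk aversion does not depend on wealth. If the client reacted to the performance of her own portfolio, today's allocation would change $G_{n+1}$, and the objective would in general no longer be quadratic.

\appendix

\section{Proofs for Section \ref{sec:opt}}\label{app:main}

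\paragraph{Proof of Proposition \ref{main}:}
Suppose that $\tilde\pi^*_{n+1},\dots,\tilde\pi^*_{T-1}$ have been defined. In Steps 1 and 2 we fix $d$, work under $\P_{n,d}$, and write
\[
R:=R_{n+1},\qquad \gamma:=\gamma_n(d),\qquad G:=G_{n+1},\qquad H:=\Z_{n+1}G .
\]
Here $R$ and $\gamma$ are positive constants, and $G,H\in L^2$ by \eqref{finite}.

\medskip
\noindent\emph{Step 1: $\Var[H]>0$.}
The payoff $H$ is the terminal wealth of the portfolio that has $X_n=0$ and $\pi_n=1$, and follows $\pi^*$ afterwards. Suppose that, for some $k\ge n$, its wealth $X_{k+1}=R_{k+1}X_k+\Z_{k+1}\pi_k$ lies almost surely in a fixed finite set. On $\{\pi_k\ne0\}$ this variable has a density given $D_k$, so $\pi_k=0$ almost surely. As there are finitely many regimes, $X_k=X_{k+1}/R_{k+1}$ then also lies in a finite set. If $H=X_T$ were constant, applying this for $k=T-1,\dots,n$ would give $\pi_n=0$, a contradiction. Hence \eqref{formula} defines $\tilde\pi^*_n$, which is measurable because it is built from integrals against kernels.

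\medskip
\noindent\emph{Step 2: Optimality and uniqueness.}
Let $x\ne0$ and $\pi\in A^*_{n+1}$, and put $v:=\pi_n(x,d)/x$. Then $X_{n+1}=x(R+v\Z_{n+1})$, which is almost surely nonzero because $R>0$ and $\Z_{n+1}$ has a density. By \eqref{wealth} and \eqref{growth},
\[
X_T=X_{n+1}G=x\,(RG+vH).
\]
Consequently, with $c:=\E[RG]-1-\frac\gamma2\Var[RG]$, which depends on neither $v$ nor $x$,
\[
J_n(x,d;\pi)=c+v\big(\E[H]-\gamma R\Cov[H,G]\big)-\frac{\gamma}{2}\,v^2\Var[H].
\]
By Step 1, this has the unique maximizer
\[
v=\frac{\E[H]}{\gamma\Var[H]}-R\,\frac{\Cov[H,G]}{\Var[H]}=\tilde\pi_n^*(d).
\]
This proves \eqref{equil}. Since nonzero wealth stays nonzero almost surely, it also shows that an optimal law which agrees with $\pi^*$ for $x\neq0$ after time $n$ must do so at time $n$. Uniqueness follows by backward induction.

\medskip
\noindent\emph{Step 3: Admissibility.}
Run $\pi^*$ from $X_0=x_0$. Then $X_T=x_0G_0\in L^2$, by \eqref{growth} and \eqref{finite} at $n=0$. Conditioning on $D_k$ in \eqref{wealth} gives the following identity in $[0,\infty]$:
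\begin{equation}\label{second}
\E[X_{k+1}^2]=\E\big[(R_{k+1}X_k+\tilde\mu_{k+1}\pi_k)^2\big]+\E\big[\sigma_{k+1}^2\pi_k^2\big].
\end{equation}
The coefficients take finitely many values, and $R_{k+1},\sigma_{k+1}>0$. So $X_{k+1}\in L^2$ implies first $\pi_k\in L^2$ and then $X_k\in L^2$. Applying this for $k=T-1,\dots,0$ completes the proof.\hfill\qed

\section{Proofs and Auxiliary Results for Section \ref{sec:mom}}\label{app:mom}

We first record a Hansen--Jagannathan bound for this market.

\begin{lem}\label{HJ}
There is a constant $K$, depending only on $T$ and the market parameters, with the following property. Let $(X_k)_{n\le k\le T}$ solve \eqref{wealth} from $X_n=x\in\mathbb R$, with each $\pi_k$ a measurable function of $D_k$. If $X_T\in L^2(\P_{n,d})$, then
\[
|\E_{n,d}[X_T]|\le K\big(|x|+\sd_{n,d}[X_T]\big).
\]
\end{lem}

\paragraph{Proof of Lemma \ref{HJ}:}
By \eqref{second} under $\P_{n,d}$, all $X_k$ and $\pi_k$ are square-integrable. Put
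\[
m_{k+1}:=\frac1{R_{k+1}}\Big(1-\frac{\tilde\mu_{k+1}(\Z_{k+1}-\tilde\mu_{k+1})}{\sigma_{k+1}^2}\Big),
\qquad M_n:=m_{n+1}\cdots m_T .
\]
Given $D_k$, the variables $m_{k+1}$, $m_{k+1}\Z_{k+1}$ and $m_{k+1}^2$ have means
\[
R_{k+1}^{-1},\qquad 0,\qquad R_{k+1}^{-2}\big(1+\tilde\mu_{k+1}^2/\sigma_{k+1}^2\big),
\]
respectively. By the third value, the products $m_{n+1}\cdots m_k$ are bounded in $L^2(\P_{n,d})$, uniformly in $n$, $k$ and $d$. By the first two, $\E[m_{k+1}X_{k+1}\mid D_k]=X_k$. Iterating this identity gives
\[
x=\E_{n,d}[M_nX_T]=\E_{n,d}[M_n]\,\E_{n,d}[X_T]+\Cov_{n,d}[M_n,X_T].
\]
Since $Z_{k+1}$ and $Y_{k+1}$ are independent given $D_k$, backward induction shows that $\E_{n,d}[M_n]=p_n(y)$, where $y$ is the current regime and
\[
p_T:=1,\qquad p_n(y):=\frac{1}{1+r(y)}\sum_{y'}P_{y,y'}\,p_{n+1}(y').
\]
These are finitely many positive numbers. Solving for $\E_{n,d}[X_T]$ and applying the Cauchy--Schwarz inequality to the covariance proves the lemma.\hfill\qed

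\paragraph{Proof of Proposition \ref{suff}:}
We show by backward induction that \eqref{finite} holds at each step and that, for constants $C_n$ independent of $d$,
\begin{equation}\label{bound}
\E_{n,d}[G_n^2]\le C_n\Big(1+\sum_{k=n}^{T-1}\E_{n,d}[\gamma_k^{-2}]\Big).
\end{equation}
At time $T$, the bound holds with $C_T=1$. Assume it at time $n+1$. Conditioning on $D_{n+1}$ gives
\[
\E_{n,d}\big[(1+\Z_{n+1}^2)G_{n+1}^2\big]
\le C_{n+1}\,\E_{n,d}\Big[(1+\Z_{n+1}^2)\Big(1+\sum_{k=n+1}^{T-1}\gamma_k^{-2}\Big)\Big],
\]
which is finite by \eqref{cond}. So \eqref{finite} holds at time $n$, and $\tilde\pi_n^*$ is defined by Step 1 of Appendix~\ref{app:main}. In the notation used there, \eqref{formula} and \eqref{growth} read
\[
G_n=R\Big(G-\frac{\Cov[H,G]}{\Var[H]}H\Big)+\frac{\E[H]}{\gamma\Var[H]}\,H .
\]
The term in parentheses is a regression residual, so its standard deviation is at most $\sd[G]$. The payoff $H$ is reached from zero wealth, so Lemma~\ref{HJ} gives $|\E[H]|\le K\sd[H]$. Therefore
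\[
\sd[G_n]\le R\,\sd[G]+K/\gamma .
\]
The payoff $G_n$ is reached from unit wealth, so the lemma also gives $|\E[G_n]|\le K(1+\sd[G_n])$. Together these yield
\[
\E[G_n^2]\le C\big(1+\E[G^2]+\gamma^{-2}\big)
\]
for a constant $C$ independent of $d$. Bounding $\E[G^2]$ by the induction hypothesis and the tower property gives \eqref{bound} at time $n$.\hfill\qed

\end{document}
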